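\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\CB}{C_{\mathcal B}}
\newcommand{\CS}{C_{\mathcal S}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newenvironment{assumption}[2]
  {\par\medskip\noindent\textbf{Assumption (#1):} (#2). \itshape}{\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\begin{document}

\title{A Short Proof of Asymptotic Normality in Regression Discontinuity
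Designs with High-Dimensional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Krei\ss{} and Rothe on the asymptotic
normality, bias and variance of the post-Lasso regression discontinuity
estimator. The proof consists of four normal equations and three lemmas, and it
cites only Bernstein's inequality and Lyapunov's theorem. Several of the
original assumptions, including the compatibility condition, are not needed. The
printed statement requires two repairs, which concern its kernel constants and a
missing lower bound on the penalty. With these, we prove it in full when the
covariates come from one fixed infinite sequence. If their distribution may
change with the sample size, normality still holds, but the bias and variance
formulas use a rate condition that the original proof invokes without assuming
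it. Counterexamples show that neither this condition nor the bound on the
penalty can be omitted.
\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, a treatment effect is identified by
the jump of a conditional expectation at a known cutoff, and is usually
estimated by local linear regression \citep{HTV01}. Adding predetermined
covariates to this regression can lower the variance \citep{CCFT19}. For
settings with very many covariates, \citet{KR23}, henceforth KR, first run a
kernel-weighted Lasso and then refit with the selected covariates at a second
bandwidth. Their Theorem~1 states that the resulting estimator is asymptotically
normal, and gives its bias and variance.\footnote{All statements about KR, and
all numbering, refer to the arXiv version dated May 2022. We have not compared
it with the journal version.}

The original proof, which is the only one we know of, is long. It goes through
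three auxiliary theorems and twenty further results. These provide a theory for
general model selection procedures, an analysis of the projection onto a random
set of covariates, localized versions of the bounds of \citet{BC13}, and a
second-order expansion of an inverse matrix that is evaluated by computer
algebra.

In this paper, we give a direct proof based on three simplifications. First, we
partial out the four local linear regressors, where KR partial out the selected
covariates. The whole effect of selection is then a single inner product.
Second, we treat both stages of the procedure in one deterministic lemma. For
the Lasso, we minimize its objective over sparse vectors only and show that this
restriction does not bind. This gives the estimation error and the size of the
selected set together, without a compatibility condition. Third, we remove the
piecewise linear part of the regression function before taking limits. The bias
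is then a single integral, and no expansion of the design matrix beyond its
leading term is required. Along the way we correct the statement of the theorem
in three places; see Remarks~\ref{rem:const}--\ref{rem:array}.

Our argument draws on several earlier ideas. Writing a covariate-adjusted RD
estimator as an ordinary one with an adjusted outcome is due to \citet{CCFT19},
and is also the starting point of \citet{NOR21}. The closest precedent is
\citet{AOS25}, who combine this representation with an $\ell_1$ error bound, as
we do. They study a thresholded estimator with one bandwidth under exact
sparsity, so their result does not contain that of KR. \citet{KK23} simplify the
proof of KR for a fixed number of covariates and no selection. That sparse
eigenvalues alone control the size and error of the Lasso was shown by
\citet{ZH08}, and counting the selected variables through the first-order
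conditions is standard \citep{BRT09,BC13}. The Lasso with a cap on its support
is studied by \citet{Z26}, who also describes how active-set algorithms use an
inactive cap. Equivalent kernels are explained in \citet{FG96}. From KR we keep
the recentered covariates, the centering at a population regression coefficient,
and the way in which large coefficients link the two bandwidths. We do not use
any result of these papers in the proof.

Section~\ref{sec:setup} defines the estimator and derives the identity on which
the proof rests. Section~\ref{sec:theory} states the assumptions and the
theorem, Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} adds some final comments. The theorem is proved in
Appendix~\ref{app:proofs}.

\section{Setup and Method}
\label{sec:setup}

\subsection{Setup and Preliminaries}

We observe $n$ independent copies of $(Y,X,Z)$, where $Y$ is an outcome, $X$ is
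a running variable with a fixed density $f_X$, and
$Z=(Z^{(1)},\dots,Z^{(p)})^\top$ contains $p=p_n$ covariates. We say that
\emph{the population is fixed} if $(Y,X,Z^{(1)},Z^{(2)},\dots)$ has one
distribution for all $n$, so that only the number of observed covariates
changes. Otherwise the data form a \emph{triangular array}. KR do not choose
between these two frameworks, and we treat both.

For random vectors $A$ and $B$, let $\mu_A(x)$, $\mu_{AB}(x)$ and
$\sigma^2_{AB}(x)$ be the mean of $A$, the mean of $AB^\top$ and the covariance
of $A$ and $B$, all given $X=x$, and let $\sigma_A^2=\sigma^2_{AA}$. Subscripts
$+$ and $-$ indicate right and left limits at the cutoff zero. The target is
$\tau_Y=\mu_{Y+}-\mu_{Y-}$.

We write $\En$ for the sample average, and $K_H=K(X/H)/H$ for the weight given
by a kernel $K$ and a bandwidth $H$. The norm $\|\cdot\|_\infty$ is the largest
absolute entry of a vector or matrix, and $\beta_A$ is the vector $\beta$ with
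its entries outside the index set $A$ set to zero. The local linear regressors
are
\[
V=v(X/h),\qquad v(u)=\big(1,\ \Ind(u\ge0),\ u,\ u\Ind(u\ge0)\big)^\top .
\]

\subsection{The Post-Lasso Estimator}

The procedure of KR uses two bandwidths $b$ and $h$ and a penalty level
$\lambda$.
\begin{enumerate}
\item Let $(\tilde\theta,\tilde\gamma)\in\IR^{4+p}$ minimize
\begin{equation}\label{eq:lasso}
\En\big[K_b(Y-V^\top\theta-Z^\top\gamma)^2\big]
+\lambda\sum_{k=1}^p\hat w_k|\gamma^{(k)}|,
\end{equation}
where $\hat w_k^2=b\,\En[(K_bZ^{(k)})^2]-b\,(\En[K_bZ^{(k)}])^2$, and let
$\hat J$ be the support of $\tilde\gamma$.
\item Let $(\hat\theta,\hat\gamma)$ minimize
$\En[K_h(Y-V^\top\theta-Z^\top\gamma)^2]$ over all $\theta$ and all $\gamma$
supported on $\hat J$. The estimator is $\hat\tau=\hat\theta^{(2)}$.
\end{enumerate}
KR also center the covariates in \eqref{eq:lasso}. This changes only the
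unpenalized intercept.

\subsection{Overview of the Argument}

Let $J=J_n\subseteq\{1,\dots,p\}$ be a deterministic target set of size
$s=s_n\ge1$. For $H\in\{b,h\}$, let $(\theta_H,\gamma_H)$ minimize
$\IE[K_H(Y-V^\top\theta-Z^\top\gamma)^2]$ over all $\theta$ and all $\gamma$
supported on $J$, and put $r_H=Y-V^\top\theta_H-Z^\top\gamma_H$. Thus
$\IE[K_HVr_H]=0$, and $\IE[K_HZ^{(k)}r_H]=0$ for $k\in J$. Following KR, we
subtract from $Z$ the one-sided tangents of its conditional mean:
\[
\tilde Z=Z-M^\top V,\qquad
M=\big(\mu_Z(0),\ 0,\ h\mu_{Z-}',\ h(\mu'_{Z+}-\mu'_{Z-})\big)^\top
\in\IR^{4\times p}.
\]
Using $\tilde Z$ in place of $Z$ changes the coefficients of $V$ to
$\vartheta=\theta_h+M\gamma_h$ and $\hat\vartheta=\hat\theta+M\hat\gamma$. Their
second entries are unaffected, because the second row of $M$ is zero. We insert
$Y=V^\top\vartheta+\tilde Z^\top\gamma_h+r_h$ into the four normal equations
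$\En[K_hV(Y-V^\top\hat\vartheta-\tilde Z^\top\hat\gamma)]=0$. Whenever
$\hat\Gamma=\En[K_hVV^\top]$ is invertible, this gives
\begin{equation}\label{eq:identity}
\hat\tau-\theta_h^{(2)}
=e_2^\top\hat\Gamma^{-1}\En[K_hVr_h]
-e_2^\top\hat\Gamma^{-1}\En[K_hV\tilde Z^\top](\hat\gamma-\gamma_h),
\end{equation}
where $e_2=(0,1,0,0)^\top$. The first term on the right does not involve the
Lasso and obeys a central limit theorem. In the second term, the entries of
$\En[K_hV\tilde Z^\top]$ are uniformly small, so it is enough to bound
$\|\hat\gamma-\gamma_h\|_1$.

This leads to the bias and variance of an RD estimator without covariates whose
outcome is $U=Y-Z^\top\gamma_h$. KR express both through an outcome that does
not depend on the bandwidth. With
\[
\Sigma=\sigma^2_{Z+}+\sigma^2_{Z-},\qquad
\omega=\sigma^2_{ZY+}+\sigma^2_{ZY-},
\]
this outcome is $\tilde Y=Y-Z^\top\gamma_n$, where $\gamma_n$ is supported on
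$J$ and solves $(\Sigma\gamma_n)_J=\omega_J$. The last step of the proof is
therefore to compare $\gamma_h$ with $\gamma_n$.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}
\label{sec:assumptions}

We keep the labels of KR and list only those parts of their assumptions that we
use. Put
\[
\rho=\sqrt{\frac{\log p}{ng}},\qquad
\zeta=\frac{s\log p}{\sqrt{ng}}+sg^2\sqrt{\log p},
\]
where $g=g_n$ is the common order of the two bandwidths.

\begin{assumption}{BW}{Bandwidth}
The ratios $h/g$ and $b/g$ are bounded away from zero and infinity, $g\to0$, and
$\zeta\to0$.
\end{assumption}

\begin{assumption}{AS}{Approximate Sparsity}
We have $p\to\infty$, and $\|\IE[K_HZr_H]\|_\infty=O(\rho)$ for $H\in\{b,h\}$.
\end{assumption}

These two conditions imply $ng\to\infty$, $\rho\to0$ and $\sqrt s\,h\to0$. They
do not imply that $sh\to0$, or that $nh^5$ is bounded.

\begin{assumption}{D}{Differentiability}
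Near zero, $f_X$ is Lipschitz and positive, and the entries of $\mu_Z$ are
continuous and uniformly bounded. The functions $\mu_{YY}$ and $\mu_{ZY}$ have
one-sided limits at zero. The functions
\[
\mu_{YY},\ \mu_Y',\ \mu_Y'',\ \mu_Y''',\quad
\mu'_{Z^{(k)}},\ \mu''_{Z^{(k)}},\ \mu_{Z^{(k)}Z^{(l)}},\
\mu'_{Z^{(k)}Z^{(l)}},\quad \mu'''_{Z^{(j)}},\ \mu'_{Z^{(j)}Y}
\]
exist and are bounded on $0<|x|\le h$, uniformly in $k,l\le p$, $j\in J$ and
large $n$.
\end{assumption}

In KR, the bound on $\mu_{Z^{(k)}Z^{(l)}}$ follows from (CTB). They treat the
law of $(Y,X)$ as fixed, and the conditions on $\mu_{YY}$ are implicit in their
use of the limits $\sigma^2_{\tilde Y\pm}$.

\begin{assumption}{TCS}{Target Covariate Set}
There are constants $\sigma_r,\sigma_l,\delta>0$ such that
$\IE(r_h^2|X=hu)\to\sigma_r^2$ and $\IE(r_h^2|X=-hu)\to\sigma_l^2$ uniformly in
$0<u\le1$, and such that $\IE(|r_h|^{2+\delta}|X=hu)$ and $\IE(r_b^2|X=bu)$ are
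$O(1)$ uniformly in $|u|\le1$.
\end{assumption}

\begin{assumption}{K}{Kernel}
$K$ is a continuous symmetric probability density that vanishes outside
$[-1,1]$.
\end{assumption}

Let $W=(V^\top,Z^\top)^\top$ and $\tilde W=(V^\top,\tilde Z^\top)^\top$. Let $S$
consist of the four coordinates of $V$ and the coordinates in $J$. We call a
vector \emph{sparse} if it has at most $m=\lfloor s\log n\rfloor$ nonzero
entries outside $S$.

\begin{assumption}{RSE}{Restricted Sparse Eigenvalues}
There are random variables $\phi,\Phi\ge0$ with $\phi^{-1}=O_P(1)$ and
$\Phi=O_P(1)$ such that both $G=\En[K_bWW^\top]$ and
$G=\En[K_h\tilde W\tilde W^\top]$ satisfy
\begin{equation}\label{eq:rse}
\phi\|\beta\|_2^2\le\beta^\top G\beta\le\Phi\|\beta\|_2^2
\quad\text{for all sparse }\beta.
\end{equation}
\end{assumption}

KR additionally impose a compatibility condition, a third sparse eigenvalue
condition, almost sure invertibility of the selected Gram matrix, and a bound on
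an inverse population Gram matrix. We need none of these. Their compatibility
constant is zero if $J$ is empty, so our convention $s\ge1$ loses nothing.

\begin{assumption}{MS}{Model Smoothness}
There are sets $J_0=J_{0,n}\subseteq J$, a sequence $\eta_n\to\infty$ and a
constant $C$ such that $|\gamma_b^{(k)}|\ge\eta_n\sqrt s\,\rho$ for $k\in J_0$
and $|\gamma_h^{(k)}|\le C\sqrt s\,\rho$ for $k\in J\setminus J_0$. With
$d=|J\setminus J_0|$, we have $\sqrt d\,\zeta\to0$.
\end{assumption}

KR require each of the two inequalities for a whole interval of bandwidths.

\begin{assumption}{CTB}{Covariate Tail Behavior}
There is a constant $C$ such that, for all $k\le p$ and $H\in\{b,h\}$, each of
the variables $\xi=K_HZ^{(k)}$, $\xi=b(K_bZ^{(k)})^2$ and $\xi=K_HZ^{(k)}r_H$
satisfies
\begin{equation}\label{eq:moments}
\IE|\xi|^q\le q!\,C^qg^{1-q}\quad\text{for all integers }q\ge2.
\end{equation}
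\end{assumption}

These bounds follow from the integral conditions (3.12)--(3.14) of KR by the
substitution $x=Hu$, since $K$ is bounded and $H$ is of order $g$.

\begin{assumption}{CV}{Covariate Variance}
The numbers $b\,\IE[(K_bZ^{(k)})^2]$ are bounded away from zero and infinity,
uniformly in $k$ and $n$.
\end{assumption}

\subsection{Main Result and Discussion}

With $K_+^{(j)}=\int_0^1u^jK(u)\,du$, define the signed equivalent kernel and
two constants by
\begin{gather*}
K^*(u)=\operatorname{sign}(u)\,K(u)\,
\frac{K_+^{(2)}-K_+^{(1)}|u|}{K_+^{(2)}/2-(K_+^{(1)})^2},\\
\CB=\int_0^1u^2K^*(u)\,du,\qquad \CS=\int_0^1K^*(u)^2\,du.
\end{gather*}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, there are a constant
$C_0$ and deterministic sequences $\mathcal B_n$ and $\mathcal S_n$ such that
the following holds whenever $\lambda\ge C_0\rho$ and $\lambda=O(\rho)$.
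\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:clt}
\frac{\sqrt{nh}\,(\hat\tau-\tau_Y-h^2\mathcal B_n)}{\mathcal S_n}
\overset{d}{\to}\mathcal N(0,1),
\end{equation}
where
\begin{equation}\label{eq:U}
\mathcal B_n=\frac{\CB}{2}(\mu''_{U+}-\mu''_{U-})+o(1),\qquad
\mathcal S_n^2=\frac{\CS}{f_X(0)}(\sigma^2_{U+}+\sigma^2_{U-})+o(1).
\end{equation}
\item[(b)] If the population is fixed, or if $sg\to0$, then also
\begin{equation}\label{eq:Ytilde}
\mathcal B_n=\frac{\CB}{2}(\mu''_{\tilde Y+}-\mu''_{\tilde Y-})+o(\sqrt s),
\qquad
\mathcal S_n^2=\frac{\CS}{f_X(0)}
(\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-})+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

Statements \eqref{eq:clt} and \eqref{eq:Ytilde} are the conclusion of Theorem~1
in KR. The next three remarks list the differences from their printed
formulation.

\begin{remark}[Kernel Constants]\label{rem:const}
Both constants are misprinted in KR. Their $\CB$ is the number $a_2$ of their
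Lemma~A.14, whereas their bias calculation produces the number $a_1$, which is
our $\CB$. For the triangular kernel, these are $4/5$ and $-1/10$. Their $\CS$
has an unmatched parenthesis and missing factors. Our constants agree with those
of \citet[Definition~8]{KK23}.
\end{remark}

\begin{remark}[Penalty Level]\label{rem:penalty}
KR print only the condition $\lambda=O(\rho)$, and display the loss in
\eqref{eq:lasso} as a sum. Their proof uses the average, and takes $\lambda$ to
be a large multiple of $\sqrt{\log p/(nb)}$; see their Corollary~A.17.
Theorem~\ref{thm:main} covers this choice. Section~\ref{sec:ex-penalty} shows
that the result is false without a lower bound on $\lambda$.
\end{remark}

\begin{remark}[Triangular Arrays]\label{rem:array}
When deriving the variance formula, KR appeal to $sh\to0$, which does not follow
from their assumptions. By part~(b), this condition is unnecessary for a fixed
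population. For triangular arrays it cannot be dropped, or even weakened to
$sh=O(1)$, as Section~\ref{sec:ex-array} shows. The formulas \eqref{eq:U} are
valid in either framework without it.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

This section is not used in the proof. In both examples, $X$ is uniform on
$[-1,1]$, $K$ is triangular, and the only admissible bandwidth is
$b=h=g=n^{-1/5}$. Moreover, $p\le n$ and $s=O(n^{1/5})$. Given $X$, the vector
$(Y,Z)$ is centered Gaussian with variances in $[1/2,2]$, and
$\IE[K_hZZ^\top]=I/2$. Hence $\tilde Z=Z$, and (BW), (K) and (CV) hold. The
residual $r_h$ will be standard normal given $X$ and will satisfy
$\IE[K_hZr_h]=0$. This gives (AS), (TCS) and (CTB) in the form stated by KR.

Their eigenvalue conditions hold as well. The eigenvalues of $\IE[K_hWW^\top]$
are bounded away from zero and infinity, and by \eqref{eq:max} below its sample
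version differs from it by $O_P(\rho)$ in $\|\cdot\|_\infty$. As
$\rho s\log n\to0$, the bounds in \eqref{eq:rse} hold for all $\beta$ with
$\|\beta\|_1^2\le Cs\log n\,\|\beta\|_2^2$, for any fixed $C$. This class
contains the sparse vectors and the cone
$\|\beta_{S^c}\|_1\le\bar w\|\beta_S\|_1$ of the compatibility condition.
Finally, if the Lasso solution is not unique, we take one of minimal support.
Its active columns are linearly independent, so the selected Gram matrix is
invertible.

\subsection{A Penalty That Is Too Small}
\label{sec:ex-penalty}

Let $Y,Z^{(1)},Z^{(2)},\dots$ be independent standard normal variables that are
independent of $X$. Take $J=\{1\}$, $p=\lfloor nh-(nh)^{3/4}\rfloor$ and
$\lambda=0$. Then $r_h=Y$, (D) is trivial, and (MS) holds with $J_0=\emptyset$.
The number $N$ of observations with positive weight is binomial with mean $nh$.
With probability tending to one, $4\le N-p\le2(nh)^{3/4}$ and all covariates are
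selected.

On this event, $\hat\tau$ is a linear combination of the $N$ outcomes. Its
weight vector $a$ depends only on the regressors, is orthogonal to the $p$
covariate columns, and satisfies $a^\top t=1$ for the vector $t$ of treatment
indicators. If $P$ projects onto the orthogonal complement of the covariate
columns, then $\|a\|_2\ge1/\|Pt\|_2$. By rotation invariance, the mean of
$\|Pt\|_2^2$ given $X_1,\dots,X_n$ is $\|t\|_2^2(N-p)/N\le N-p$. Hence
$nh\|a\|_2^2\to\infty$ in probability. Since $\hat\tau$ is conditionally
$\mathcal N(0,\|a\|_2^2)$, no deterministic centering makes
$\sqrt{nh}\,\hat\tau$ tight.

\subsection{A Target Set That Is Too Large}
\label{sec:ex-array}

Let $p=n$, $s=2\lceil1/h\rceil$ and $J=\{1,\dots,s\}$. Choose orthonormal
vectors $\alpha_1,\alpha_2$ whose entries are $\pm s^{-1/2}$ on $J$ and zero
elsewhere. Fix a smooth function $\chi:\IR\to[-1/2,1/2]$ with $\chi(0)\ne0$ and
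$\int K\chi=0$, and set
\[
\sigma_Y^2(x)=2,\qquad \sigma^2_{ZY}(x)=\alpha_1,\qquad
\sigma_Z^2(x)=I+\chi(x/h)(\alpha_1\alpha_2^\top+\alpha_2\alpha_1^\top).
\]
This is a valid covariance structure, because
$\alpha_1^\top\sigma_Z^2(x)^{-1}\alpha_1=1/(1-\chi(x/h)^2)<2$. On $[-h,h]$, the
entries of $\sigma_Z^2$ have derivatives of order $1/(sh)=O(1)$, so (D) holds.
From $\int K\chi=0$ we get $\IE[K_hZZ^\top]=I/2$, $\theta_h=0$ and
$\gamma_h=\alpha_1$. The residual $r_h=U=Y-Z^\top\alpha_1$ has conditional
variance $2-2+1=1$ and satisfies $\IE[K_hZr_h]=0$. Since $s\rho\to0$, (MS) holds
with $J_0=J$.

All assumptions of KR are thus met, and Theorem~\ref{thm:main}(a) gives the
limiting variance $4\CS$. However,
$\sigma^2_{\tilde Y\pm}=2-1/(1-\chi(0)^2)$ is a constant smaller than one. The
variance formula in \eqref{eq:Ytilde} is therefore too small.

\section{Concluding Remarks}
\label{sec:conclusion}

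The proof yields two extensions with no further work. Because the Lasso is
analyzed deterministically, $\lambda$ may depend on the data, provided that
$\IP(\lambda\ge C_0\rho)\to1$ and $\lambda=O_P(\rho)$. Also, (MS) serves only to
bound the omitted coefficients $(\gamma_h)_{\hat J^c}$. If $b=h$, their
Euclidean norm is at most $\|\tilde\gamma-\gamma_b\|_2=O_P(\sqrt s\,\rho)$, and
(MS) can be deleted from the theorem.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Notation and Overview}

We first prove the theorem, and then the three lemmas that it uses.
Lemma~\ref{lem:averages} bounds sample averages, Lemma~\ref{lem:ls} treats the
two least squares problems, and Lemma~\ref{lem:gamma}, which is needed only for
part~(b), compares $\gamma_h$ with $\gamma_n$. Throughout, $n$ is large, $c$ and
$C$ are positive constants that may change between occurrences, and ``with high
probability'' means with probability tending to one.

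We begin with some elementary facts. The matrix $\kappa=\int Kvv^\top$ is
positive definite by (K), and $\Gamma=\IE\hat\Gamma=f_X(0)\kappa+O(h)$. The odd
function $K^*$ equals $K$ times a linear combination of the entries of $v$. It
satisfies $\int_0^1K^*=1$ and $\int_0^1uK^*(u)\,du=0$, so that $\int K^*v=e_2$.
Hence
\begin{equation}\label{eq:kernel}
K^*(u)=K(u)\,e_2^\top\kappa^{-1}v(u)\quad\text{for }u\ne0.
\end{equation}
As $V$ is bounded where $K_b$ or $K_h$ is positive, Chebyshev's inequality and
(TCS) give
\begin{equation}\label{eq:cheb}
\hat\Gamma-\Gamma=O_P((ng)^{-1/2}),\qquad
\En[K_HVr_H]=O_P((ng)^{-1/2})\quad\text{for }H\in\{b,h\}.
\end{equation}
By (D) and Taylor's theorem,
\begin{equation}\label{eq:Ztilde}
\|M\|_\infty=O(1),\qquad \sup_{|x|\le h}\|\mu_{\tilde Z}(x)\|_\infty=O(h^2).
\end{equation}
Finally, $\phi^{-1}=O_P(1)$ implies $\IE\phi\ge c$. Taking expectations in
\eqref{eq:rse}, we obtain
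\begin{equation}\label{eq:poprse}
\IE[K_h(\tilde W^\top\beta)^2]\ge c\|\beta\|_2^2
\quad\text{for all sparse }\beta.
\end{equation}
For the least squares coefficient $\beta=(\vartheta,\gamma_h)$, the left side is
at most $\IE[K_hY^2]=O(1)$. Therefore
\begin{equation}\label{eq:bounded}
\|\vartheta\|_2+\|\gamma_h\|_2=O(1),\qquad \|\gamma_h\|_1=O(\sqrt s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
\mathcal B_n=\frac{\theta_h^{(2)}-\tau_Y}{h^2},\qquad
\mathcal S_n^2=\frac{\CS}{f_X(0)}(\sigma_r^2+\sigma_l^2),
\]
and let $C_0=4C_1/w_l$, with the constants of Lemma~\ref{lem:averages}.

\step{Selection and Refitting}
Apply Lemma~\ref{lem:ls}(a) to \eqref{eq:lasso} with
$\beta^0=(\theta_b,\gamma_b)$ and $\epsilon=C_1\rho$. The penalties are
$\lambda_k=\lambda\hat w_k/2$ for the covariates and zero for $V$, and we take
$\bar\lambda=\lambda w_u/2$. Then $R=O_P(\sqrt s\,\rho)$ and $N=O_P(s)$. By
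Lemma~\ref{lem:averages}, and since $m/s\to\infty$, the hypotheses hold with
high probability. Thus
\[
|\hat J|=O_P(s),\qquad \|\tilde\gamma-\gamma_b\|_2=O_P(\sqrt s\,\rho).
\]
By (MS), the second bound forces $J_0\subseteq\hat J$ with high probability, and
then $\|(\gamma_h)_{\hat J^c}\|_2\le C\sqrt{ds}\,\rho$. Now apply
Lemma~\ref{lem:ls}(b) to the second stage, written with the regressors
$\tilde W$. Here $\beta^0=(\vartheta,\gamma_h)$, and $A$ consists of the
coordinates of $V$ and those in $\hat J$. We get
\begin{equation}\label{eq:l1}
\|\hat\gamma-\gamma_h\|_1\le(s+|\hat J|)^{1/2}\|\hat\gamma-\gamma_h\|_2
=O_P\big((1+\sqrt d)\,s\rho\big).
\end{equation}

\step{Asymptotic Normality}
Multiply \eqref{eq:identity} by $\sqrt{nh}$. By H\"older's inequality,
Lemma~\ref{lem:averages} and \eqref{eq:l1}, the second term on the right becomes
\[
O_P\big(\sqrt{ng}\,(\rho+g^2)(1+\sqrt d)\,s\rho\big)
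=O_P\big((1+\sqrt d)\,\zeta\big)=o_P(1).
\]
Applying \eqref{eq:kernel} and \eqref{eq:cheb} to the first term, we obtain
\[
\sqrt{nh}\,(\hat\tau-\tau_Y-h^2\mathcal B_n)
=\sum_{i=1}^n\frac{K^*(X_i/h)\,r_{h,i}}{f_X(0)\sqrt{nh}}+o_P(1).
\]
The summands are independent, and they are centered because $\IE[K_hVr_h]=0$. By
(TCS), their variances add up to
\[
f_X(0)^{-2}\int K^*(u)^2\,\IE(r_h^2|X=hu)f_X(hu)\,du=\mathcal S_n^2+o(1),
\]
and their absolute moments of order $2+\delta$ add up to $O((nh)^{-\delta/2})$.
Lyapunov's central limit theorem gives \eqref{eq:clt}.

\step{Bias and Variance}
By (D) and \eqref{eq:bounded}, the second and third derivatives of
$\mu_U=\mu_Y-\mu_Z^\top\gamma_h$ are $O(\sqrt s)$ on $0<|x|\le h$. Hence,
uniformly in $0<|u|\le1$ and with $\pm$ the sign of $u$,
\[
\mu_U(hu)=v(u)^\top a+\tfrac12h^2u^2\mu''_{U\pm}+O(\sqrt s\,h^3),
\]
where $a\in\IR^4$ describes the two tangents at zero. Since $\mu_Z$ is
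continuous, $a^{(2)}=\mu_{U+}-\mu_{U-}=\tau_Y$. From $r_h=U-V^\top\theta_h$ we
have $\Gamma\theta_h=\IE[K_hVU]$, and so
\begin{align*}
\theta_h-a&=\Gamma^{-1}\int K(u)v(u)\big(\mu_U(hu)-v(u)^\top a\big)f_X(hu)\,du\\
&=\frac{h^2}{2}\int K(u)\kappa^{-1}v(u)\,u^2\mu''_{U\pm}\,du+O(\sqrt s\,h^3).
\end{align*}
By \eqref{eq:kernel} and $\sqrt s\,h\to0$, the second entry of this equation is
the bias formula in \eqref{eq:U}. The last two displays also show that
$\mu_{r_h}=O(\sqrt s\,h^2)=o(1)$ on $0<|x|\le h$. As
$\sigma_U^2(x)=\IE(r_h^2|X=x)-\mu_{r_h}(x)^2$, (TCS) gives
$\sigma^2_{U+}\to\sigma_r^2$ and $\sigma^2_{U-}\to\sigma_l^2$. This proves~(a).

For (b), write $U=\tilde Y-Z^\top\Delta$ with $\Delta=\gamma_h-\gamma_n$. By (D)
and the equation $(\Sigma\gamma_n)_J=\omega_J$,
\[
|\mu''_{U\pm}-\mu''_{\tilde Y\pm}|\le C\sqrt s\,\|\Delta\|_2,\qquad
\sigma^2_{U+}+\sigma^2_{U-}
=\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-}+\Delta^\top\Sigma\Delta.
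\]
Lemma~\ref{lem:gamma} now turns \eqref{eq:U} into \eqref{eq:Ytilde}.
\end{proof}

\subsection{Supporting Results}

\begin{lemma}\label{lem:averages}
There are constants $C_1,w_l,w_u>0$ such that, with high probability,
\begin{gather*}
\|\En[K_bWr_b]\|_\infty\le C_1\rho,\qquad
\|\En[K_h\tilde Wr_h]\|_\infty\le C_1\rho,\\
\|\En[K_hV\tilde Z^\top]\|_\infty\le C_1(\rho+g^2),\qquad
w_l\le\hat w_k\le w_u\ \text{ for all }k\le p.
\end{gather*}
\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form
\citep[Corollary~2.11]{BLM13}. If $\xi_1,\dots,\xi_n$ are independent and
$\sum_i\IE|\xi_i|^q\le q!\,\nu B^{q-2}/2$ for all integers $q\ge2$, then
\[
\IP\Big(\Big|\sum_{i=1}^n(\xi_i-\IE\xi_i)\Big|\ge t\Big)
\le2\exp\Big(-\frac{t^2}{2\nu+2Bt}\Big)\quad\text{for all }t>0.
\]
Under \eqref{eq:moments} we may take $\nu=2nC^2/g$ and $B=C/g$. For $t=4nC\rho$,
the bound is $2p^{-4/(1+2\rho)}$. Hence any family of $O(p^2)$ variables that
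obey \eqref{eq:moments} with a common constant $C$ satisfies
\begin{equation}\label{eq:max}
\max_\xi|\En\xi-\IE\xi|\le4C\rho\quad\text{with high probability.}
\end{equation}
This applies to the variables in (CTB) and, since $\|V\|_\infty\le1$ where
$K_h>0$, to the entries of $K_hVZ^\top$.

Both quantities in \eqref{eq:cheb} are $o_P(\rho)$, because $p\to\infty$. The
first two claims thus follow from \eqref{eq:max}, (AS) and
$\|M\|_\infty=O(1)$. For the third, write
\[
\En[K_hV\tilde Z^\top]
=\IE[K_hV\tilde Z^\top]+(\En-\IE)[K_hVZ^\top]-(\hat\Gamma-\Gamma)M
\]
and bound the three terms by \eqref{eq:Ztilde}, \eqref{eq:max} and
\eqref{eq:cheb}. Finally, the boundedness of $\mu_Z$ and \eqref{eq:max} give
$\|\En[K_bZ]\|_\infty=O_P(1)$. Therefore
$\hat w_k^2=b\,\IE[(K_bZ^{(k)})^2]+o_P(1)$ uniformly in $k$, and (CV) gives the
last claim.
\end{proof}

The next lemma is deterministic. When we apply it, the outcome and the
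regressors of observation $i$ are multiplied by $\sqrt{K(X_i/H)/(nH)}$. The
vector $\psi(\beta^0)$ is then one of the first two averages in
Lemma~\ref{lem:averages}.

\begin{lemma}\label{lem:ls}
For a vector $y$ and a matrix $D$, let $L(\beta)=\|y-D\beta\|_2^2$ and
$\psi(\beta)=D^\top(y-D\beta)$. Suppose that $G=D^\top D$ satisfies
\eqref{eq:rse} with $\phi>0$. Let $\beta^0$ be supported on $S$, and let
$\|\psi(\beta^0)\|_\infty\le\epsilon$ for some $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $0\le\lambda_k\le\bar\lambda$ for all $k$, and
$\lambda_k\ge2\epsilon$ for $k\notin S$. Put
\[
R=2(\epsilon+\bar\lambda)\sqrt{|S|}/\phi,\qquad N=(\Phi R/\epsilon)^2,
\]
and suppose that $N<m$. Then $F(\beta)=L(\beta)+2\sum_k\lambda_k|\beta^{(k)}|$
has a unique minimizer $\beta$. It satisfies $\|\beta-\beta^0\|_2\le R$ and has
at most $N$ nonzero entries outside $S$.
\item[(b)] If $|A\setminus S|\le m$ and $\beta$ minimizes $L$ among the vectors
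supported on $A$, then
\[
\phi\|\beta-\beta^0\|_2\le\epsilon\sqrt{|A|}+\Phi\|\beta^0_{A^c}\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we write $z=\beta-\beta^0$, so that
$Gz=\psi(\beta^0)-\psi(\beta)$. By the Cauchy--Schwarz inequality,
$|u^\top Gz|\le\Phi\|u\|_2\|z\|_2$ if $u$ and $z$ are sparse.

(a) Let $\beta$ minimize $F$ \emph{among the sparse vectors}. It exists because
these vectors form a finite union of subspaces, on each of which $F$ is
coercive. Then $z$ is sparse, and $F(\beta)\le F(\beta^0)$ gives
\[
\phi\|z\|_2^2\le z^\top Gz
\le2\epsilon\|z\|_1+2\bar\lambda\|z_S\|_1-4\epsilon\|z_{S^c}\|_1
\le2(\epsilon+\bar\lambda)\sqrt{|S|}\,\|z\|_2 .
\]
Hence $\|z\|_2\le R$.

Let $E=\{k\notin S:|\psi^{(k)}(\beta)|\ge\lambda_k\}$, so that
$|(Gz)^{(k)}|\ge\epsilon$ for $k\in E$. For any $I\subseteq E$ with $|I|\le m$,
the vector $u=(Gz)_I$ is sparse, and $\|u\|_2^2=u^\top Gz\le\Phi R\|u\|_2$. Thus
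$\epsilon^2|I|\le\|u\|_2^2\le\Phi^2R^2$, that is, $|I|\le N<m$. So $E$ has no
subset of size $m$, and taking $I=E$ gives $|E|\le N$.

If coordinate $k$ of $\beta$ can be varied without leaving the sparse vectors,
then minimality implies
\begin{equation}\label{eq:kkt}
|\psi^{(k)}(\beta)|\le\lambda_k,\qquad
\psi^{(k)}(\beta)=\lambda_k\operatorname{sign}(\beta^{(k)})
\ \text{ if }\beta^{(k)}\ne0 .
\end{equation}
This applies to every nonzero coordinate, so $\beta$ is supported on $S\cup E$.
Since $|E|<m$, it then applies to \emph{every} coordinate. But \eqref{eq:kkt}
for all $k$ says that zero is a subgradient of the convex function $F$ at
$\beta$. Hence $\beta$ is a global minimizer.

By strict convexity of the squared norm, any other global minimizer $\beta'$ has
$D\beta'=D\beta$, and thus $\psi(\beta')=\psi(\beta)$. It also satisfies
\eqref{eq:kkt}, so it is supported on $S\cup E$. Then $\beta'-\beta$ is sparse,
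and \eqref{eq:rse} gives $\beta'=\beta$.

(b) Here $z$ is sparse, $\psi(\beta)_A=0$ and $z_{A^c}=-\beta^0_{A^c}$.
Therefore
\[
\phi\|z\|_2^2\le z^\top Gz=z_A^\top\psi(\beta^0)-(\beta^0_{A^c})^\top Gz
\le\big(\epsilon\sqrt{|A|}+\Phi\|\beta^0_{A^c}\|_2\big)\|z\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gamma}
If $sg\to0$ or the population is fixed, then $\gamma_n$ is uniquely defined for
large $n$, and $\Delta=\gamma_h-\gamma_n$ satisfies $\|\Delta\|_2\to0$ and
$\Delta^\top\Sigma\Delta\to0$.
\end{lemma}

\begin{proof}
Put $\Sigma_h=2\,\IE[K_h\tilde Z\tilde Z^\top]/f_X(0)$. If a function $q$ is
bounded and Lipschitz on each side of zero, then
$2\,\IE[K_hq(X)]/f_X(0)=q_++q_-+O(h)$. By (D), this holds uniformly for the
entries of $\sigma_Z^2$ and for $\sigma^2_{Z^{(k)}Y}$ with $k\in J$. By
\eqref{eq:Ztilde} and \eqref{eq:bounded}, the conditional means of
$\tilde Z\tilde Z^\top$ and of $\tilde Z(Y-V^\top\vartheta)$ differ entrywise by
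$O(h^2)$ from $\sigma_Z^2$ and $\sigma^2_{ZY}$. Moreover,
$Y-V^\top\vartheta=\tilde Z^\top\gamma_h+r_h$, and
$\IE[K_h\tilde Zr_h]=\IE[K_hZr_h]$ vanishes on $J$. It follows that
\begin{equation}\label{eq:compare}
\|\Sigma_h-\Sigma\|_\infty=O(h),\qquad
\|(\Sigma_h\gamma_h-\omega)_J\|_\infty=O(h).
\end{equation}

\step{The Case $sg\to0$}
The $J\times J$ block of $\Sigma_h-\Sigma$ has spectral norm $O(sh)=o(1)$. By
\eqref{eq:poprse}, the eigenvalues of the same block of $\Sigma$ are therefore
bounded away from zero. By \eqref{eq:compare} and \eqref{eq:bounded},
$\|(\Sigma\Delta)_J\|_2=\|(\Sigma\gamma_h-\omega)_J\|_2=O(sh)$. Since $\Delta$
is supported on $J$, both limits follow.

\step{The Case of a Fixed Population}
We now regard $\Sigma$ and $\omega$ as an infinite matrix and an infinite vector
that do not depend on $n$. For each fixed $k$, the calculation above gives
\begin{equation}\label{eq:fixedk}
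(\Sigma_h\gamma_h-\omega)^{(k)}\to0,
\end{equation}
because $\sigma^2_{Z^{(k)}Y}$ has one-sided limits and
$\IE[K_hZ^{(k)}r_h]\to0$ by (AS).

Fix a finitely supported vector $\gamma$. As $p,m\to\infty$, the vector
$(0,\gamma)$ is eventually sparse. We claim that
\begin{equation}\label{eq:riesz}
c\|\gamma\|_2^2\le\gamma^\top\Sigma\gamma\le C\|\gamma\|_2^2,
\end{equation}
with constants that do not depend on $\gamma$. The lower bound is the limit of
\eqref{eq:poprse}. For the upper bound, consider
$h\,\En[(K_h\tilde Z^\top\gamma)^2]$. By \eqref{eq:rse}, it is at most
$\Phi\|\gamma\|_2^2\max K$. Its mean tends to
$f_X(0)\,\gamma^\top\Sigma\gamma\int_0^1K^2$, and its variance is $O(1/(nh))$ by
\eqref{eq:Ztilde} and \eqref{eq:moments} with $q=4$. The upper bound follows,
since $\Phi\le C$ with probability at least $1/2$.

By \eqref{eq:riesz}, $\Sigma$ is a bounded operator on $\ell_2$ with a bounded
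inverse, and $\gamma_n$ is uniquely defined. Also $\omega\in\ell_2$, since
$(\omega^\top\gamma)^2\le(\sigma^2_{Y+}+\sigma^2_{Y-})\,\gamma^\top\Sigma\gamma$.
Let $\gamma_\infty=\Sigma^{-1}\omega$. With $\gamma$ as above, put
$z=\gamma_h-\gamma$. On the first $p$ coordinates,
\[
\Sigma_hz=\Sigma(\gamma_\infty-\gamma)+(\Sigma_h\gamma_h-\omega)
-(\Sigma_h-\Sigma)\gamma .
\]
By \eqref{eq:compare} and \eqref{eq:fixedk}, the last two terms, restricted to
the support of $z$, have Euclidean norm $O(\sqrt s\,h)+o(1)=o(1)$. So
\eqref{eq:poprse} yields
\[
c\|z\|_2^2\le z^\top\Sigma_hz
\le\|z\|_2\big(C\|\gamma_\infty-\gamma\|_2+o(1)\big).
\]
As $\gamma$ can be taken arbitrarily close to $\gamma_\infty$, we conclude that
$\|\gamma_h-\gamma_\infty\|_2\to0$. Finally, in the inner product defined by
$\Sigma$, the vector $\gamma_n$ is the orthogonal projection of $\gamma_\infty$
onto the vectors supported on $J$. Since $\gamma_h$ is such a vector,
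\[
c\|\Delta\|_2^2\le\Delta^\top\Sigma\Delta
\le(\gamma_h-\gamma_\infty)^\top\Sigma(\gamma_h-\gamma_\infty)\to0.\qedhere
\]
\end{proof}

\end{document}
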